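# Reservation Values Are Harder Than Means: A Lower Bound for Contextual Pandora's Box

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Contextual Pandora's Box, a learner repeatedly searches among $n$ costly alternatives whose reservation values are unknown linear functions of $d$-dimensional contexts. The model was proposed as a counterpart of linear bandits, where the means are linear and regret $\tilde O(\sqrt{ndT})$ is attainable if the contexts do not react to the learner. We show that this rate is impossible for reservation values. For every opening cost $c\in(0,1)$, the regret under bandit feedback is at least $\min\{n^{2/3}\sqrt{dT},\,d^{3/4}\sqrt{nT}\}$, up to an arbitrarily small loss in the exponents. This holds even if the contexts are i.i.d. from a known distribution and the values come from a known one-parameter family. With full information, regret $\tilde O(\sqrt{ndT})$ remains attainable. The proof uses the convexity of the equation defining the reservation value to cancel the signal that linearity would otherwise carry from one context to another.

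## 1 Introduction

Pandora's Box [Wei79] describes search when looking is expensive. Each of $n$ boxes holds a random value that is revealed for a fee, and the searcher wants to minimize the lowest value found plus the fees paid. Weitzman proved that one number per box, its *reservation value*, determines an optimal search.

Atsidakou, Caramanis, Gergatsouli, Papadigenopoulos and Tzamos [ACG+24] built an online model on this fact. In each of $T$ rounds every box arrives with a context, and its reservation value is an unknown function of that context. For linear functions they obtained regret $O(nT^{3/4})$ with full information and $O(nT^{5/6})$ with bandit feedback, where only opened boxes are observed. They noted that a $\sqrt T$ lower bound follows from multi-armed bandits and left non-trivial lower bounds open.

**Realizability.** Their assumption replaces the mean in linear bandits by the reservation value. Let the values lie in $[0,1]$, let every box cost $c$, and let the contexts have dimension $d$. Three neighboring cases suggest that the optimal regret should be about $\sqrt{ndT}$.

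1. **No contexts.** The optimal regret is $\tilde\Theta(\sqrt{nT})$ under both kinds of feedback [GKSW24, LCW+25].
2. **Expensive boxes.** If $c\ge1$, the reservation value is $c$ plus the mean, and the problem is a linear bandit. For contexts fixed in advance, the regret is $\tilde O(\sqrt{ndT})$ [Aue02, CLRS11].
3. **Full information.** For every fixed $c\in(0,1)$, the regret is $\tilde O(\sqrt{ndT})$ (Section 4.1).

The remaining case has contexts, cheap boxes and bandit feedback. *Is a linear reservation value as useful there as a linear mean?*

### 1.1 Our Contribution

We show that it is not, and that the loss is polynomial.

**Main Theorem (Informal).** *For every cost $c\in(0,1)$ and $T\ge nd^2$, every algorithm with bandit feedback has worst-case regret at least*
$$\min\{n^{1/6},d^{1/4}\}^{1-o(1)}\sqrt{ndT},$$
*even with i.i.d. contexts.*

For $d\ge n^{2/3}$ this is $n^{2/3-o(1)}\sqrt{dT}$. So no improvement of [ACG+24] can reach the linear bandit rate. Contexts create a polynomial gap between the two feedback models, and lowering the opening cost from $1$ to $0.99$ makes learning polynomially harder. None of this needs adversarial value distributions: in our instances the reservation value determines the whole distribution in a known way.

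Here is the idea, ignoring small factors. Each context carries one of $L$ labels. Each box has a secret label on which its reservation value is lower by $\Delta$. With $n=L$ boxes and no structure, a learner needs about $L/\Delta^2$ samples of a box to find its label. We want to fit this problem into dimension $d\ll L$. Nearly orthogonal features do so, but they leave an offset of size $\rho\approx\Delta/\sqrt d$ on the other labels. In a linear bandit these offsets give the secret away.

For a cheap box, the distribution of the value can depend on the reservation value through a convex function. We add a centered Gaussian term of size about $\rho$ to the reservation value, along a secret direction in context space. By convexity, its variance shifts the average observation, and we tune the variance so that this shift cancels the offset exactly. To notice anything, the learner must detect a signal of size $\rho$ in an unknown direction. That takes about $\sqrt d/\rho^2=d^{3/2}/\Delta^2$ samples, so we can take $L\approx d^{3/2}$.

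There are two difficulties. The required variance is a nonlinear function of the offset, yet it must also be produced by a low-dimensional linear model. We achieve this with a code whose inner products are determined by a matrix of much smaller rank. In addition, the learner sees the contexts before choosing what to open, so the cancellation must survive adaptive selection.

### 1.2 Related Work

Without contexts, Gatmiry et al. [GKSW24] proved an $\Omega(\sqrt{nT})$ lower bound. Liu et al. [LCW+25] matched it up to logarithms, improving on [AGN24]. They also obtained $\tilde O(nd\sqrt T)$ when the context shifts a fixed noise distribution. Belloni, Chen and Wei [BCW26] estimate parametric reservation values optimistically and obtain dimension-dependent $\tilde O(\sqrt T)$ regret under regularity conditions. The earlier lower bounds we know for the contextual model are all inherited from the non-contextual problem or from bandits.

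The closest lower bound is due to Jin [Jin26]. He shows that linear bandits with $K\le d$ actions have regret $\tilde\Theta(K^{1/4}\sqrt{dT})$ when the contexts react to past rewards. That polynomial factor disappears for contexts fixed in advance, whereas ours persists for i.i.d. contexts. Li, Lu and Zhou [LLZ17] obtain logarithmic dependence on $K$ for generalized linear bandits with i.i.d. contexts, assuming a link of bounded curvature and a nondegenerate covariance. Our construction shows that bounds on the slope of the link alone do not suffice.

Several ingredients have precedents. Nearly orthogonal features give lower bounds for misspecified linear models [DKWY20, LSW20], although our model is exactly realizable. Bias caused by many nuisance parameters is a classical subject [NS48, Mam89], as is the $\sqrt d$ threshold for detecting a signal in an unknown direction [IS03]. We use the polynomial designs of [NW94], the comparison with a null instance of [ACFS02], and the cost amortization of [KWW16]. Controlling an interactive test through the information it has gathered about a hidden parameter is an idea from [ACL+22].

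## 2 Problem Definition and Notation

We write $a_+=\max\{a,0\}$ and $[q]=\{1,\dots,q\}$. Vector norms are Euclidean unless marked otherwise, and $\tilde O$ hides powers of $\log T$.

### 2.1 Original Pandora's Box Formulation

There are $n$ boxes with independent values $v_i\in[0,1]$ and a common opening cost $c$. A policy adaptively opens a nonempty set $\mathcal P$ and pays $\min_{i\in\mathcal P}v_i+c|\mathcal P|$. The reservation value $\sigma_i^*$ solves $\mathbb E(\sigma_i^*-v_i)_+=c$.

Given an index for each box, *Weitzman's rule* opens boxes in increasing order of index. It stops once the lowest value seen is at most the next index.

**Theorem 2.1 ([Wei79]).** *Weitzman's rule with indices $\sigma_i^*$ minimizes the expected cost.*

### 2.2 Online Contextual Pandora's Box

In round $t\in[T]$, the learner sees contexts $x_{t,i}\in\mathbb R^d$ with $\|x_{t,i}\|\le1$ and adaptively opens a set $\mathcal P_t$. With *bandit feedback* it observes only the values $v_{t,i}$ with $i\in\mathcal P_t$. With *full information* it observes all values after the round.

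**Assumption 2.2 (Realizability [ACG+24]).** There are vectors $w_i^*$ with $\|w_i^*\|\le2$ such that box $i$ has reservation value $\sigma^*_{t,i}=\langle w_i^*,x_{t,i}\rangle$ in every round $t$.

The regret is the learner's expected total cost minus that of running the optimal policy in every round. Our lower bound holds in the following special case.

**Definition 1 (I.i.d. environment).** An i.i.d. environment consists of three objects, all known to the learner:

1. a distribution from which the tuples $(x_{t,1},\dots,x_{t,n})$ are drawn independently;
2. a one-parameter family of value distributions, indexed by their reservation values;
3. a finite set of candidates for $w^*=(w_1^*,\dots,w_n^*)$.

The value $v_{t,i}$ is drawn from the member of the family with reservation value $\langle w_i^*,x_{t,i}\rangle$.

## 3 The Lower Bound

**Theorem 3.1.** *For all $c,\delta\in(0,1)$ there is $n_0$ with the following property. Let $n,d\ge n_0$, let $T\ge nd^2$, and put $\Lambda=\min\{n^{1/6},d^{1/4}\}$. There is an i.i.d. environment in which every algorithm with bandit feedback has, for some candidate $w^*$,*
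$$\mathrm{Regret}\ge\Lambda^{1-\delta}\sqrt{ndT}.$$

Section 3.1 gives three building blocks. Section 3.2 assembles them and bounds what the learner can find out about one box. Section 3.3 turns this into a regret bound. The supporting statements are proved in the Appendix.

### 3.1 Hiding a Good Box

The first lemma provides nearly orthogonal label vectors. Their Gram matrix $F$ is, off the diagonal, a function of a matrix $A$ of much smaller rank with a bounded number of distinct entries.

**Lemma 3.2.** *For every integer $m\ge2$ there is an integer $q$ such that the following holds for every sufficiently large prime $K$. Put $u=K^m$, $L=u^{3m}$ and $H=u^{m-1}$. There are a set $\mathcal C$ of $L$ labels, a function $f:[q]\to[0,1]$, and vectors*
$$\phi_s\in\mathbb R^{u^{2m}},\qquad \alpha_s,\beta_s\in\mathbb R^{1+m^2u^3}\qquad(s\in\mathcal C)$$
*with $\|\alpha_s\|_\infty\le q$ and $\|\beta_s\|^2=1+m^2$, such that $F(s,b)=\langle\phi_s,\phi_b\rangle$ and $A(s,b)=\langle\alpha_s,\beta_b\rangle$ satisfy*
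$$A(s,b)\in[q],\qquad F(b,b)=H,\qquad F(s,b)=f(A(s,b))\quad\text{for }s\ne b.$$

The second lemma finds a convex function for which Gaussian noise of standard deviation $a$ exactly cancels an offset determined by $f(a)$. Its constants do not depend on $f$.

**Lemma 3.3.** *For every $p\in(0,1)$ and integer $q\ge1$ there are $\lambda\in(0,1)$ and $W\ge1$ with the following property. For every $f:[q]\to[0,1]$ there is a convex $C^1$ function $\psi$ with $\psi(0)=0$, with $\psi'=p$ on $(-\infty,-W]$ and $\psi'=1$ on $[W,\infty)$, such that for $Z\sim N(0,1)$,*
$$\mathbb E\,\psi\Big(aZ-\frac{\lambda a^2}{2}-\lambda^2f(a)\Big)=0\qquad\text{for all }a\in[q].$$

The third lemma realizes $\psi$ by value distributions. This is where $c<1$ is needed. Set
$$\sigma_0=\frac{1+c}2,\qquad y=\frac{1-c}2,\qquad p=\frac{4c}{1+3c}\in(0,1).$$
Given $\rho>0$, call $\xi\in\mathbb R$ *admissible* if $\rho(W+|\xi|)\le py/4$.

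**Lemma 3.4.** *Let $\psi$ be as in Lemma 3.3. There are distributions $\mathcal D_\xi$ on $[0,1]$, one for each admissible $\xi$, with the following properties.*

*(a) The reservation value of $\mathcal D_\xi$ is $\sigma_0+\rho\xi$.*

*(b) If $v\sim\mathcal D_\xi$, then*
$$\mathbb E(\sigma_0-v)_+=c-\rho\psi(\xi),\qquad c+\mathbb Ev=\sigma_0+\rho\big(W-\psi(W)+\psi(\xi)\big).$$

*(c) If $\xi$ is random and admissible, then the mixture $\mathbb E\mathcal D_\xi$ satisfies*
$$\mathrm{KL}(\mathbb E\mathcal D_\xi\,\|\,\mathcal D_0)\le\frac{8\rho^2}{py^2}\big(\mathbb E\psi(\xi)\big)^2.$$

### 3.2 The Hard Environment

**Parameters.** Fix an integer $m$ with $27/(2m+9)<\delta$. This determines $q,\lambda$ and $W$. Throughout Section 3 and Appendix A.2, the letter $C$ and the notation $O(\cdot)$ denote constants that depend only on $c$ and $m$. We later fix a small $\varepsilon\in(0,1)$ depending only on $c$ and $m$. The threshold $n_0$ is chosen last.

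Let $K$ be the largest prime with $K^{m(2m+9)}\le\Lambda^4$. Apply Lemma 3.2, and apply Lemma 3.3 to the resulting $f$. By Bertrand's postulate,
$$u\ge2^{-m}\Lambda^{4/(2m+9)},\tag{1}$$
so increasing $n_0$ makes $K$ and $u$ as large as we wish. Put
$$r=u^{2m+5},\qquad d_0=u^{2m+9},\qquad J=\lfloor n/L\rfloor,\qquad G=\lfloor d/d_0\rfloor,$$
$$\tau=\frac{T}{JGL},\qquad \rho=\frac{\varepsilon^2}{H}\sqrt{\frac L\tau}.$$
We have $d_0\le\Lambda^4\le d$ and $L\le d_0^{3/2}\le\Lambda^6\le n$, so $J,G\ge1$. Since $T\ge nd^2$,
$$\tau\ge\frac{Td_0}{nd}\ge dd_0\ge L,\qquad \rho^2d\le\frac{L}{H^2d_0}=u^{-m-7}.\tag{2}$$

**Features.** For labels $s,b$, a vector $z\in\mathbb R^r$ and a unit vector $g\in\mathbb R^r$, let
$$X(s,z)=\big(\alpha_s\otimes z,\ \ \alpha_s\otimes\alpha_s,\ \ \sqrt H\,\phi_s\big),$$
$$\theta(b,g)=\Big(\beta_b\otimes g,\ \ -\frac\lambda2\,\beta_b\otimes\beta_b,\ \ -\frac{\lambda^2}{\sqrt H}\,\phi_b\Big).$$
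Their inner product is
$$\xi(s,z;b,g)=A(s,b)\langle z,g\rangle-\frac\lambda2A(s,b)^2-\lambda^2F(s,b).\tag{3}$$
Lemmas 3.2 and 3.3 give the cancellation on which the proof rests:
$$\mathbb E_{z\sim N(0,I_r)}\,\psi\big(\xi(s,z;b,g)\big)=0\qquad\text{whenever }s\ne b.\tag{4}$$

Both vectors have $O(u^{2m+8})$ coordinates, and $\|\theta\|=O(1)$. If $\|z\|^2\le4r$, then $\|X\|^2=O(u^{2m+8})$. For large $u$, the number of coordinates is therefore at most $d_0-1$, and $\|X\|^2\le d_0/2$ for such $z$.

**Secrets.** Form $J$ disjoint groups of $L$ boxes. Reserve the first coordinate of $\mathbb R^d$, and form $G$ disjoint blocks of $d_0-1$ other coordinates. Unused coordinates are zero.

A *slot* is a pair $(i,\gamma)$ of a box in some group and a block. Each slot independently receives a secret $(b_{i\gamma},g_{i\gamma})$, uniform on $\mathcal C\times\{\pm r^{-1/2}\}^r$. The first coordinate of every $w_i^*$ is $\sqrt2\,\sigma_0$. For each slot $(i,\gamma)$, block $\gamma$ of $w_i^*$ is $\rho\sqrt{d_0}\,\theta(b_{i\gamma},g_{i\gamma})$. By (2), $\|w_i^*\|^2\le2+O(\rho^2d)\le4$.

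**Contexts.** In round $t$, independently draw a uniform group $j_t$, a uniform block $\gamma_t$, a uniform label $s_t$, and $z_t\sim N(0,I_r)$. We reveal all four to the learner, which can only help it. The round is *void* if $\|z_t\|^2>4r$. This has probability at most $1/4$.

A slot $(i,\gamma)$ is *active* if the round is not void, box $i$ is in group $j_t$, and $\gamma=\gamma_t$. It is *lucky* if, in addition, $s_t=b_{i\gamma}$. We apply the same words to its box.

Every context has first coordinate $1/\sqrt2$. An active box also has $X(s_t,z_t)/\sqrt{d_0}$ in block $\gamma_t$, and all other entries are zero. Thus $\|x_{t,i}\|\le1$ and
$$\langle w_i^*,x_{t,i}\rangle=\sigma_0+\rho\,\xi_{t,i},$$
where $\xi_{t,i}=\xi(s_t,z_t;b_{i\gamma_t},g_{i\gamma_t})$ for active boxes and $\xi_{t,i}=0$ for the others.

Since $|\xi_{t,i}|=O(\sqrt d)$, inequality (2) makes every $\xi_{t,i}$ admissible for large $u$. We draw $v_{t,i}\sim\mathcal D_{\xi_{t,i}}$. By Lemma 3.4(a), this is an i.i.d. environment satisfying Assumption 2.2 exactly.

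For a given slot, let $N$ count the rounds in which it is active and its box is opened. Let $N^*$ count those in which it is lucky and its box is opened. Put
$$N_1=\lceil\tau/\varepsilon\rceil\le\frac{2\tau}\varepsilon,\qquad N_2=\Big\lceil\frac{N_1}{\varepsilon L}\Big\rceil\le\frac{4\tau}{\varepsilon^2L}.\tag{5}$$
The next proposition says that $N_1$ openings rarely suffice to find the secret label.

**Proposition 3.5.** *If $u$ is sufficiently large, then for every algorithm and every slot,*
$$\mathbb P(N^*\ge N_2\text{ and }N\le N_1)\le C\varepsilon.$$

### 3.3 Proof of Theorem 3.1

All expectations include the random secrets, so it suffices to bound the average regret. We may assume that it is at most $T$, because $\Lambda\sqrt{ndT}\le T$. The optimal policy pays at most $2$ per round in expectation. Hence
$$\mathbb E\sum_t|\mathcal P_t|\le3T/c.\tag{6}$$

We use one elementary bound here and in the Appendix. If $\mathbb P(|Y|>a)\le2e^{-a^2/2}$ for all $a>0$, then
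$$\mathbb E(Y^2-2\ln L)_+\le\int_{2\ln L}^\infty2e^{-x/2}\,dx=\frac4L.\tag{7}$$

**The optimal cost.** Consider the policy that opens only the first box of group $j_t$ with $b_{i\gamma_t}=s_t$. If there is no such box, it opens only the first box of the group. Its box is lucky with probability at least $\frac34(1-1/e)>\frac13$. Since $p\le\psi'\le1$, equation (3) gives
$$\psi(\xi_{t,i})\le q|\langle z_t,g_{i\gamma_t}\rangle|-p\lambda^2H\,\mathbf 1\{i\text{ is lucky}\}.$$
The choice of box does not depend on $z_t$, so the first term has expectation at most $q$. By Lemma 3.4(b), the optimal expected cost of a round is at most
$$\sigma_0+C\rho-\tfrac13p\lambda^2\rho H.\tag{8}$$

**The learner's cost.** For every nonempty $\mathcal P$,
$$\min_{i\in\mathcal P}v_i\ge\sigma_0-\sum_{i\in\mathcal P}(\sigma_0-v_i)_+.$$
The decision to open a box is made before its value is seen. So by Lemma 3.4(b), the learner's expected cost in round $t$ is at least
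$$\sigma_0+\rho\,\mathbb E\sum_{i\in\mathcal P_t}\psi(\xi_{t,i}).$$
Inactive boxes contribute zero to the sum. For an active box, put $Y=\langle z_t,g_{i\gamma_t}\rangle$. Using $\psi(\xi)\ge-|\xi|$ and $|Y|\le1+Y^2$, we get
$$\psi(\xi_{t,i})\ge-C\ln L-q\,(Y^2-2\ln L)_+-H\,\mathbf 1\{i\text{ is lucky}\}.$$
By (7), the middle terms of all $L$ boxes in the group have total expected size at most $4q$ per round. With (6), the learner's expected total cost is at least
$$T\sigma_0-C\rho T\ln L-\rho H\sum_{\text{slots}}\mathbb EN^*.\tag{9}$$

**Lucky openings.** There are $JGL=T/\tau$ slots. By (6), the average of $\mathbb EN$ over slots is at most $3\tau/c$. Markov's inequality and Proposition 3.5 then show that the average of $\mathbb P(N^*\ge N_2)$ is at most $C\varepsilon$.

The number of rounds in which a given slot is lucky is at most a binomial variable of mean $\tau\ge1$, whose second moment is at most $2\tau^2$. By Cauchy–Schwarz,
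$$\mathbb EN^*\le N_2+\tau\sqrt{2\,\mathbb P(N^*\ge N_2)}.$$
Summing over slots, and using (5) and the concavity of the square root,
$$\sum_{\text{slots}}\mathbb EN^*\le T\Big(\frac4{\varepsilon^2L}+C\sqrt\varepsilon\Big).\tag{10}$$

**Combining the bounds.** From (8), (9) and (10),
$$\mathrm{Regret}\ge\rho HT\Big(\frac{p\lambda^2}3-C\sqrt\varepsilon-\frac4{\varepsilon^2L}-\frac{C\ln L}H\Big).$$
Choose $\varepsilon$ small and then $u$ large, so that the bracket is at least $p\lambda^2/4$. Since $J\ge n/(2L)$ and $G\ge d/(2d_0)$,
$$\rho HT=\varepsilon^2\sqrt{JGL^2T}\ge\frac{\varepsilon^2}2\,u^{(m-9)/2}\sqrt{ndT}.$$
By (1), the regret is at least a positive constant times $\Lambda^{1-27/(2m+9)}\sqrt{ndT}$. As $27/(2m+9)<\delta$, the theorem follows for large $n_0$. ∎

**Remark.** The policy behind (8) opens one box per round. By Lemma 3.4(b), the mean value is a known function of the reservation value, with slope in $[p,1]$. So the same lower bound holds for generalized linear bandits with $n$ actions, total dimension $nd$ and i.i.d. contexts. Taking $c$ near $1$ confines the slope of the link to $[0.99,1]$.

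## 4 Upper Bounds for Comparison

We now verify the comparisons made in the introduction. The methods in this section are standard. We use an online Newton estimator [HAK07, JBNW17] and, for bandit feedback, optimistic reservation values as in [BCW26]. Constants may depend on $c\in(0,1)$, and we assume $T\ge nd^2$.

**Lemma 4.1.** *Suppose the learner runs Weitzman's rule with indices $\hat\sigma_{t,i}$, and let*
$$\mathcal E=\mathbb E\sum_t\Big[\max_i(\hat\sigma_{t,i}-\sigma^*_{t,i})_+^2+\sum_{i\in\mathcal P_t}(\hat\sigma_{t,i}-\sigma^*_{t,i})^2\Big].$$
*Then its regret is $O(\sqrt{T\mathcal E}+\mathcal E)$.*

### 4.1 Full Information Setting

**Theorem 4.2.** *Under Assumption 2.2, regret $\tilde O(\sqrt{ndT})$ is attainable with full information.*

Together with Theorem 3.1, this separates the two feedback models by a factor of $\Lambda^{1-\delta}$, up to powers of $\log T$.

### 4.2 Bandit Setting

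**Theorem 4.3.** *Under Assumption 2.2, regret $\tilde O(d\sqrt{nT})$ is attainable with bandit feedback.*

For $n\ge d^{3/2}$, Theorem 3.1 therefore has the correct polynomial dependence on $n$ and $T$. The optimal exponent of $d$ lies between $3/4$ and $1$.

Finally, suppose instead that $c\ge1$. The reservation equation forces $\sigma^*\ge1$, so $\sigma^*=c+\mathbb Ev$ and the optimal policy opens a single box. The observation $c+v_{t,i}$ has mean $\langle w_i^*,x_{t,i}\rangle$, which gives a linear bandit with $n$ actions in dimension $nd$. For contexts fixed in advance, SupLinUCB [CLRS11] has regret $\tilde O(\sqrt{ndT})$. Its design matrices are block diagonal here, so its confidence widths involve only the individual norms $\|w_i^*\|\le2$. Thus Theorem 3.1 does not extend to any $c\ge1$.

## 5 Conclusion and Further Directions

The reservation value plays the role in search that the mean plays in bandits, but a linear model of it is polynomially less useful under bandit feedback. This is already true for i.i.d. contexts and a known family of value distributions.

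We have not determined the minimax rate, since Theorems 3.1 and 4.3 leave a polynomial gap. Our value distributions also depend on the horizon and place constant mass in an interval of width $O(\rho)$. We do not know whether the separation survives a uniform bound on the density. It would also be interesting to know which other sufficient statistics in stochastic optimization allow a similar cancellation.

## A Appendix

### A.1 Proofs from Section 3.1

**Proof of Lemma 3.2.** Let $q=(3m+1)^{m^2}$ and assume $K\ge(3m)^{m^2}$. Let $\Sigma$ be the set of polynomials over $\mathbb F_K$ of degree less than $3m$, so $|\Sigma|=u^3$. For $P,Q\in\Sigma$, let $\mathrm{agr}(P,Q)$ count the points of $\mathbb F_K$ at which they agree. This number is $K$ if $P=Q$ and at most $3m-1$ otherwise.

Identify the set $\Sigma$ with the field of order $u^3$. Let $\mathcal C\subseteq\Sigma^{m^2}$ be a Reed–Solomon code of length $m^2$ and dimension $m$. It has $u^{3m}$ words, and distinct words coincide in at most $m-1$ positions.

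For $s\in\mathcal C$, the product of the graphs of $s_1,\dots,s_{m^2}$ is a subset of $(\mathbb F_K^2)^{m^2}$, a set of size $u^{2m}$. Let $\phi_s$ be its indicator vector divided by $\sqrt u$. Then
$$F(s,b)=\frac1u\prod_{\ell=1}^{m^2}\mathrm{agr}(s_\ell,b_\ell).$$
Hence $F(b,b)=u^{m-1}$. For $s\ne b$ we have $0\le F(s,b)\le(3m)^{m^2}K^{m-1}/u\le1$.

Next define
$$A(s,b)=1+\sum_{\ell=1}^{m^2}(3m+1)^{\ell-1}\min\{\mathrm{agr}(s_\ell,b_\ell),3m\}\in[q].$$
The digits of $A(s,b)-1$ in base $3m+1$ determine all the agreement counts, with the digit $3m$ standing for $K$. So $A(s,b)$ determines $F(s,b)$. This defines $f$ on the values that $A$ takes off the diagonal, and we set $f=0$ elsewhere.

To factor $A$, use one constant coordinate and one coordinate for each pair $(\ell,P)\in[m^2]\times\Sigma$. Both vectors equal $1$ in the constant coordinate, and
$$\beta_b(\ell,P)=\mathbf 1\{b_\ell=P\},\qquad \alpha_s(\ell,P)=(3m+1)^{\ell-1}\min\{\mathrm{agr}(s_\ell,P),3m\}.$$
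These vectors have the stated norms and inner products. ∎

**Proof of Lemma 3.3.** We let $\lambda\to0$. All estimates are uniform in $f$ and $a$, with constants depending only on $p$ and $q$.

Put $W=\ln(1/p)/(2\lambda)$, which exceeds $1$ for small $\lambda$. Define
$$\psi_0(\xi)=\sqrt p\;\frac{e^{\lambda\xi}-1}{\lambda}\qquad\text{for }|\xi|\le W,$$
and extend $\psi_0$ by its tangent lines. It is convex and $C^1$, with slopes $p$ and $1$ on the two outer intervals.

Let $Y_a=aZ-\lambda a^2/2-\lambda^2f(a)$. Then $\mathbb Ee^{\lambda Y_a}=e^{-\lambda^3f(a)}$, so the untruncated exponential formula has expectation $O(\lambda^2)$ at $Y_a$. Replacing it by $\psi_0$ changes the expectation by at most
$$\mathbb E\Big[\Big(\frac{e^{\lambda Y_a}+1}{\lambda}+|Y_a|\Big)\mathbf 1\{|Y_a|>W\}\Big]\le O(1/\lambda)\sqrt{\mathbb P(|Y_a|>W)}.$$
The probability is $e^{-\Omega(1/\lambda^2)}$. Therefore $\mathbb E\psi_0(Y_a)=O(\lambda^2)$.

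We now remove this error. The functions $e^{-\xi^2/(2a^2)}$, $a\in[q]$, are exponentials in $\xi^2$ with distinct rates, so they are linearly independent on $(0,1)$. The linear map $\chi\mapsto(\mathbb E\chi(aZ))_{a\in[q]}$ from $C_c^\infty(0,1)$ to $\mathbb R^q$ is therefore onto. Fix $\chi_1,\dots,\chi_q$ in this space with $\mathbb E\chi_k(aZ)=\mathbf 1\{k=a\}$.

These functions are Lipschitz and do not depend on $\lambda$ or $f$. So the matrix $(\mathbb E\chi_k(Y_a))_{a,k}$ equals $I+O(\lambda)$. For small $\lambda$ there are thus coefficients $\eta_k=O(\lambda^2)$ such that
$$\psi=\psi_0+\sum_k\eta_k\chi_k$$
satisfies $\mathbb E\psi(Y_a)=0$ for every $a$.

Outside a compact subset of $(0,1)$ we have $\psi=\psi_0$. On $(0,1)$ we have $\psi''\ge\sqrt p\,\lambda-O(\lambda^2)$, which is positive for small $\lambda$. Fixing such a $\lambda$ completes the proof. ∎

**Proof of Lemma 3.4.** The function $(\psi'-p)/(1-p)$ is the distribution function of a random variable $U\in[-W,W]$. Put $\omega=-\psi(-W)-pW\in[0,W]$. Integration gives, for every real $\zeta$,
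$$(1-p)\,\mathbb E(\zeta-U)_+=\psi(\zeta)-p\zeta+\omega.$$
Let $\pi(\xi)=p/2+\rho(\omega+\psi(\xi))/y$, and let $\mathcal D_\xi$ be the law of
$$v=\begin{cases}0&\text{with probability }p-\pi(\xi),\\ y&\text{with probability }\pi(\xi),\\ \sigma_0+\rho U&\text{with probability }1-p.\end{cases}$$

Admissibility gives $\pi(\xi)\in[p/4,3p/4]$. Also $py/4<\min\{c,y\}$, while $\sigma_0-y=c$ and $1-\sigma_0=y$. So both $\sigma_0+\rho U$ and $\sigma_0+\rho\xi$ lie in $(y,1)$.

Our constants satisfy $p(\sigma_0-y/2)=c$. Whenever $\sigma_0+\rho\zeta\ge y$, it follows that
$$\begin{aligned}\mathbb E(\sigma_0+\rho\zeta-v)_+&=p(\sigma_0+\rho\zeta)-y\pi(\xi)+\rho\big(\psi(\zeta)-p\zeta+\omega\big)\\&=c+\rho\big(\psi(\zeta)-\psi(\xi)\big).\end{aligned}$$
Taking $\zeta=\xi$ proves (a). Taking $\zeta=0$ and $\zeta=W$ proves (b), since $v\le\sigma_0+\rho W$.

For (c), the mixture differs from $\mathcal D_0$ only at the atoms $0$ and $y$, by $\rho|\mathbb E\psi(\xi)|/y$ at each. Both atoms have mass at least $p/4$ under $\mathcal D_0$. The claim follows from $\mathrm{KL}\le\chi^2$. ∎

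### A.2 Proofs from Section 3.2

We use Pinsker's inequality, the chain rule for relative entropy, and two further standard facts [BLM13, Chapters 4 and 5].

- **Gaussian concentration.** If $h$ is $\ell$-Lipschitz and $z\sim N(0,I_r)$, then $\mathbb P(|h(z)-\mathbb Eh(z)|>\ell a)\le2e^{-a^2/2}$ for all $a>0$.
- **The entropy inequality.** For probability measures $Q,\nu$ and bounded $h$, we have $\mathbb E_Qh\le\mathrm{KL}(Q\|\nu)+\ln\mathbb E_\nu e^h$.

**Proof of Proposition 3.5.** Fix a slot $(i,\gamma)$, with box $i$ in group $j$. Write $(b,g)$ for its secret and $\nu$ for the uniform law of $g$. Let $\mathbb P$ be the law of the game. Let $\mathbb P_0$ be the law of a modified game in which $v_{t,i}\sim\mathcal D_0$ whenever this slot is active. Expectations are under $\mathbb P$.

Stop both games at the end of the first round in which the slot's active openings reach $N_1$ or its lucky openings reach $N_2$. Let $I_t$ indicate an active opening in round $t$ of the stopped game, and let $I_t^*=I_t\mathbf 1\{s_t=b\}$. Then $\sum_tI_t\le N_1$ and $\sum_tI_t^*\le N_2$. The event in the proposition implies
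$$E=\Big\{\sum_tI_t^*=N_2\Big\}.$$
From (5) and the definition of $\rho$,
$$\rho^2N_1\le2u^{m+2},\qquad\rho^2H^2N_2\le4\varepsilon^2.\tag{11}$$

*Step 1: the modified game.* Under $\mathbb P_0$, the learner's observations in the unstopped game are independent of $b$. Among its first $N_1$ active openings, the expected number with label $b$ is therefore at most $N_1/L$. By Markov's inequality,
$$\mathbb P_0(E)\le\frac{N_1}{LN_2}\le\varepsilon.\tag{12}$$

*Step 2: two divergences.* Let $\mathcal F_t$ be generated by the learner's random seed, the label $b$, the secrets of all other slots, and the observations through round $t$ of the stopped game. Note that $E\in\mathcal F_T$. Let $Q_t$ be the conditional law of $g$ given $\mathcal F_t$ under $\mathbb P$, and put
$$\Psi_t(s,z)=\mathbb E_{g'\sim Q_{t-1}}\,\psi\big(\xi(s,z;b,g')\big).$$

Given $\mathcal F_{t-1}$, the variables $j_t,\gamma_t,s_t,z_t$ and the values of all boxes other than $i$ are jointly independent of $g$. They determine $I_t$. So when $I_t=1$, the conditional law of $g$ just before box $i$ is opened is still $Q_{t-1}$. Every other observation has the same conditional law in both games. The chain rule and Lemma 3.4(c) give
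$$\mathrm{KL}\big(\mathbb P|_{\mathcal F_T}\,\big\|\,\mathbb P_0|_{\mathcal F_T}\big)\le C\rho^2\,\mathbb E\sum_tI_t\,\Psi_t(s_t,z_t)^2.\tag{13}$$

Now apply the chain rule with $g$ revealed at the start. The joint divergence of $g$ and $\mathcal F_T$ is at most $C\rho^2\,\mathbb E\sum_tI_t\,\psi(\xi_{t,i})^2$. Under $\mathbb P_0$, the vector $g$ has law $\nu$ and is independent of $\mathcal F_T$. So the joint divergence also equals the left side of (13) plus $\mathbb E\,\mathrm{KL}(Q_T\|\nu)$. Hence
$$\mathbb E\,\mathrm{KL}(Q_T\|\nu)\le C\rho^2\,\mathbb E\sum_tI_t\,\psi(\xi_{t,i})^2.\tag{14}$$

*Step 3: the direction stays hidden.* Let $M_t=\mathbf 1\{j_t=j,\ \gamma_t=\gamma\}$, which has mean $1/(JG)$. Since $I_t\le M_t$, every real $Y$ satisfies
$$I_tY^2\le(2\ln L)\,I_t+M_t\,(Y^2-2\ln L)_+.\tag{15}$$
Apply this with $Y=\langle z_t,g\rangle$, which is standard normal and independent of $M_t$. By (7) and $T/(JGL)=\tau\le N_1$,
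$$\mathbb E\sum_tI_t\langle z_t,g\rangle^2\le N_1(2\ln L+4).$$
In an active round, (3) gives
$$\psi(\xi_{t,i})^2\le C\big(1+\langle z_t,g\rangle^2+H^2\mathbf 1\{s_t=b\}\big).$$
Together with (11) and (14), this yields
$$\mathbb E\,\mathrm{KL}(Q_T\|\nu)\le C\rho^2(N_1\ln L+H^2N_2)\le Cu^{m+2}\ln u.$$

Let $\Gamma_t>0$ be the largest eigenvalue of $\mathbb E[gg^\top\mid\mathcal F_t]$. For a unit vector $e$ and $Z\sim N(0,1)$, the inequality $\cosh x\le e^{x^2/2}$ gives
$$\mathbb E_\nu\exp\big(r\langle e,g\rangle^2/4\big)=\mathbb E_Z\,\mathbb E_\nu\exp\big(Z\sqrt{r/2}\,\langle e,g\rangle\big)\le\mathbb E\exp(Z^2/4)=\sqrt2.$$
Apply the entropy inequality and maximize over $e$. We obtain $\Gamma_T\le\frac4r(\mathrm{KL}(Q_T\|\nu)+1)$, and so
$$\mathbb E\,\Gamma_T\le\frac{Cu^{m+2}\ln u}r.\tag{16}$$

By Step 2, $\mathbb E[gg^\top\mid\mathcal F_{t-1},I_t]=\mathbb E[gg^\top\mid\mathcal F_{t-1}]$. The largest eigenvalue is convex, so Jensen's inequality gives $\Gamma_{t-1}\le\mathbb E[\Gamma_T\mid\mathcal F_{t-1},I_t]$. Consequently
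$$\mathbb E\,\Gamma_{t-1}\le\mathbb E\,\Gamma_T,\qquad\mathbb E\sum_tI_t\Gamma_{t-1}\le N_1\,\mathbb E\,\Gamma_T.\tag{17}$$

*Step 4: selecting contexts does not help.* Since $\psi$ is $1$-Lipschitz,
$$|\Psi_t(s,z)-\Psi_t(s,z')|\le q\,\mathbb E_{g'\sim Q_{t-1}}|\langle z-z',g'\rangle|\le q\sqrt{\Gamma_{t-1}}\,\|z-z'\|.$$
Let $\bar\Psi_t(s)$ be the mean of $\Psi_t(s,z)$ over $z\sim N(0,I_r)$. By (4), it is zero for $s\ne b$. By (3), it is $O(H)$ in absolute value for $s=b$. Define
$$Y_t=\frac{\Psi_t(s_t,z_t)-\bar\Psi_t(s_t)}{q\sqrt{\Gamma_{t-1}}}.$$
Given $\mathcal F_{t-1},j_t,\gamma_t,s_t$, the vector $z_t$ is standard Gaussian. We do not condition on the round being non-void, since that event enters only through $I_t$. By Gaussian concentration, (7) holds conditionally for $Y_t$.

Multiply (15), with $Y=Y_t$, by $\Gamma_{t-1}$ and sum over $t$. Using (17),
$$\mathbb E\sum_tI_t\,\Gamma_{t-1}Y_t^2\le N_1(2\ln L+4)\,\mathbb E\,\Gamma_T.$$
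Moreover, $I_t\Psi_t(s_t,z_t)^2\le C(H^2I_t^*+I_t\Gamma_{t-1}Y_t^2)$. Substituting into (13), and using (11), (16) and $r=u^{2m+5}$,
$$\mathrm{KL}\big(\mathbb P|_{\mathcal F_T}\,\big\|\,\mathbb P_0|_{\mathcal F_T}\big)\le C\varepsilon^2+\frac{Cu^{2m+4}\ln^2u}{r}=C\varepsilon^2+\frac{C\ln^2u}u.$$
For large $u$ we have $\ln^2u/u\le\varepsilon^2$. Pinsker's inequality and (12) then give $\mathbb P(E)\le C\varepsilon$. ∎

### A.3 Proofs from Section 4

**Proof of Lemma 4.1.** Fix a round. Weitzman's rule with indices $\hat\sigma$ satisfies the identity (compare [KWW16])
$$\min_{i\in\mathcal P}v_i+\sum_{i\in\mathcal P}(\hat\sigma_i-v_i)_+=\min_i\max\{v_i,\hat\sigma_i\}.$$
To check it, let $k$ be the last box opened. Every earlier box has $v_i>\hat\sigma_k\ge\hat\sigma_i$. If $v_k<\hat\sigma_k$, both sides equal $\hat\sigma_k$. Otherwise both sides equal the lowest value seen.

In expectation, we may replace the fee for opening box $i$ by $(\sigma_i^*-v_i)_+$. The expected cost is therefore at most
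$$\mathbb E\Big[\min_i\max\{v_i,\hat\sigma_i\}+\sum_{i\in\mathcal P}|\hat\sigma_i-\sigma_i^*|\Big],$$
with equality when $\hat\sigma=\sigma^*$. The regret of the round is then at most
$$\max_i(\hat\sigma_i-\sigma_i^*)_++\mathbb E\sum_{i\in\mathcal P}|\hat\sigma_i-\sigma_i^*|.$$
Sum over rounds and apply Cauchy–Schwarz. Since $c\,\mathbb E\sum_t|\mathcal P_t|\le2T+\mathrm{Regret}$,
$$\mathrm{Regret}^2\le\mathcal E\cdot\mathbb E\sum_t(1+|\mathcal P_t|)\le\mathcal E\Big(T+\frac{2T+\mathrm{Regret}}c\Big).$$
Solving this quadratic inequality proves the lemma. ∎

**Proof of Theorems 4.2 and 4.3.** Fix a box with parameter $w^*$, and let $(x_k,v_k)$ be its $k$-th observation. Write $\|x\|_V^2=x^\top Vx$. Put $\kappa=c/4$, $w_1=0$, and
$$V_k=I+\sum_{l\le k}x_lx_l^\top,\qquad h_k=(\langle w_k,x_k\rangle-v_k)_+-c.$$
Let $w_{k+1}$ be the projection of $w_k-\kappa^{-1}h_kV_k^{-1}x_k$ onto the Euclidean ball of radius $2$, in the norm $\|\cdot\|_{V_k}$.

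Write $e_k=\langle w_k-w^*,x_k\rangle$, and let $\bar h_k$ be the conditional mean of $h_k$ just before $v_k$ is seen. The convex function $\sigma\mapsto\mathbb E(\sigma-v_k)_+$ vanishes at $-2$ and equals $c$ at the reservation value $\sigma^*\le2$. So its secant slope between $\sigma^*$ and any other point of $[-2,2]$ is at least $\kappa$. This gives $\bar h_ke_k\ge\kappa e_k^2$.

Let $\Phi_k=\|w_{k+1}-w^*\|_{V_k}^2$. Projection does not increase this distance, and $h_k\in[-c,2-c]$. Expanding the square,
$$\Phi_k\le\Phi_{k-1}-e_k^2-\frac2\kappa(h_k-\bar h_k)e_k+\frac4{\kappa^2}\|x_k\|_{V_k^{-1}}^2.$$
The determinant identity gives $\|x_k\|^2_{V_k^{-1}}\le\ln(\det V_k/\det V_{k-1})$. These quantities therefore sum to at most $d\ln(1+T)$.

Put $S_k=-\frac2\kappa\sum_{l\le k}(h_l-\bar h_l)e_l$. By Hoeffding's lemma, $\exp\big(\frac{\kappa^2}4(S_k-\frac12\sum_{l\le k}e_l^2)\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-(nT)^{-2}$, every $k$ satisfies
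$$\Phi_k+\frac12\sum_{l\le k}e_l^2\le B^2:=4+\frac4{\kappa^2}\big(d\ln(1+T)+2\ln(nT)\big)=\tilde O(d).\tag{18}$$

Run this estimator separately for every box. In both algorithms below, every index has error at most $4+B$. The event that (18) fails for some box thus contributes only $O(B^2)$ to $\mathcal E$.

With full information, use the index $\langle w_k,x\rangle$, where $w_k$ is the box's current estimate. Then (18) gives $\mathcal E=O(nB^2)=\tilde O(nd)$. Lemma 4.1 proves Theorem 4.2.

With bandit feedback, use the index $\langle w_k,x\rangle-B\|x\|_{V_{k-1}^{-1}}$. Under (18), this is at most the true reservation value and within $2B\|x\|_{V_{k-1}^{-1}}$ of it. Since $V_k\preceq2V_{k-1}$, the squared errors over the openings of one box sum to at most $8B^2d\ln(1+T)$. Hence $\mathcal E=\tilde O(nd^2)$. Lemma 4.1 and $T\ge nd^2$ prove Theorem 4.3. ∎
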